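# Strong Convergence of Fejér-monotone Methods on All Feasible Domains: an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $b\ge 0$ be a convex functional on a Hilbert space, bounded on bounded sets, and let $M$ be a nonempty, convex and closed subset of its zero set $Z$. We study the methods*

$$x_{k+1}\in P_Q\bigl(x_k-\Lambda_k t(x_k)\bigr),\qquad x_0\in Q,$$

*where $t$ is a subgradient, remotest set or firmly nonexpansive kernel belonging to $b$, and the relaxation sets $\Lambda_k\subseteq[0,2]$ satisfy the usual divergence condition. We determine exactly when they converge strongly for every convex and closed domain $Q$ with $Q\cap Z=M$. When the criterion fails, there is such a domain on which, from suitable starting points, the distance to $M$ never falls below $1-\varepsilon$ times its initial value. In particular, Schott's Fejér-zero-normality is necessary as well as sufficient for strong convergence on all domains $Q\supseteq Z$. Moreover, alternating projections converge strongly for all pairs of convex and closed sets with intersection $M$ iff the linear span of $M-M$ has finite codimension.*

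Mathematics Subject Classification: 47J26, 65J15, 90C25

## 1 Introduction

Two groups of results describe the strong convergence of Fejér-monotone methods in Hilbert space. The first gives sufficient conditions. Among them are the conditions of Gubin, Polyak and Raik [9], bounded regularity (Bauschke and Borwein [3], [4]) and the existence of an interior point of the solution set (Raik [16], Moreau [15]; see [1] for relative interior points). The second consists of counterexamples, due to Genel and Lindenstrauss [8], Baillon [2], Güler [10] and Hundal [11]. Simplifications and further examples are given in [14], [5], [12] and recently in [6], [18]. Each counterexample is a problem designed for the purpose, so it does not tell us which problems admit such behaviour.

Schott [17] proposed a sufficient condition of a different kind, *Fejér-zero-normality*. It asks that small residuals imply small errors, but only along Fejér-monotone sequences. Under this condition his method $x_{k+1}\in T(x_k-\Lambda_kt(x_k))$ converges strongly for every Fejér-monotone mapping $T$. In particular, $T$ may be the projector onto any convex and closed domain $Q$ containing the solutions.

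For one fixed domain no such condition can be necessary, since alternating projections between subspaces always converge strongly. We ask for the exact condition when the domain varies.

Let $b\ge0$ be convex and bounded on bounded sets, with zero set $Z$. Prescribe the solution set $M\subseteq Z$. For the kernels and relaxations described in section 3, Theorem 6.1 states that the method converges strongly for all convex and closed $Q$ with $Q\cap Z=M$ iff at least one of the following holds:

- $0$ is an interior point of $Z-M$.
- There is no *escaping sequence*. This means a minimizing sequence of $b$ which converges weakly, but not strongly, to a point of $M$ and is asymptotically orthogonal to $M$.

Three special cases answer separate questions.

1. *The problem is given and the domain is redundant* ($M=Z$). Then Fejér-zero-normality is the exact condition (Corollary 6.4). Every problem violating it becomes a counterexample of Hundal's type after one redundant convex constraint is added. This includes every solvable linear equation whose bounded operator has nonclosed range. Bounded regularity is not necessary, even for a cone and a subspace.
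2. *One set is given.* We characterize the sets $A$ for which alternating projections converge strongly with every convex and closed partner meeting $A$ (Corollary 7.1).
3. *Only the solution set is given.* It forces strong convergence iff $\operatorname{span}(M-M)$ has finite codimension (Corollary 7.2). This replaces the interior point in the theorem of Raik and Moreau by an exact condition.

The main work is the necessity proof in section 5. The device of turning slowly from one basis vector to the next is due to [8], [2], [11], and lifting the resulting curve by rapidly decreasing heights is Hundal's. Here $b$ and $M$ are prescribed, and $M$ need not lie in a supporting hyperplane of $Z$. The iterates therefore cannot be computed, and we control them by inequalities alone. The interior condition on $Z-M$ is a form of the constraint qualification in [3]. The closest converse result known to us is Kopecká's [13], which concerns subspaces and arbitrary orders of projection.

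## 2 Fejér-monotone sequences

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$. The letters $A$, $M$, $Q$, $Z$ always denote nonempty, convex and closed subsets. We write $P_Q$ for the metric projector, $\rho(x,Q)$ for the distance, $K_r(z)$ for the closed ball and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A sequence $(x_k)$ is *$M$-Fejér-monotone* iff $\|x_{k+1}-m\|\le\|x_k-m\|$ for all $k$ and all $m\in M$. For $z\in M$ we define the seminorm

$$p_z(v)=\sup\{|(v,m-z)| : m\in M\cap K_1(z)\}.$$

Clearly $p_z(v)\le\|v\|$, and convexity of $M$ gives

$$|(v,m-z)|\le\max(1,\|m-z\|)\,p_z(v)\qquad\forall m\in M.\tag{2.1}$$

An $M$-Fejér-monotone sequence is bounded, and its subsequences are $M$-Fejér-monotone. If one subsequence converges strongly to a point of $M$, then so does the whole sequence.

**Lemma 2.2.** *Let $(x_k)$ be $M$-Fejér-monotone and $x_k\rightharpoonup x'$. Then $p_z(x_k-x')\to0$ for every $z\in M$.*

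*Proof.* Put $d_k=\|x_k-z\|^2-\lim_l\|x_l-z\|^2$, so that $d_k\downarrow0$. Let $m\in M\cap K_1(z)$ and $k\le l$. Expanding $\|x_l-m\|^2\le\|x_k-m\|^2$ around $z$ gives

$$2(x_k-x_l,m-z)\le d_k.\tag{2.2}$$

For $l\to\infty$ we obtain $(x_k-x',m-z)\le d_k/2$.

For the opposite sign, let $\varepsilon>0$ and choose $k$ with $d_k\le\varepsilon$. By Mazur's lemma, some convex combination $y$ of $x_k,\dots,x_n$ satisfies $\|y-x'\|\le\varepsilon$. For $l\ge n$, (2.2) yields $(y-x_l,m-z)\le\varepsilon/2$. Hence $(x'-x_l,m-z)\le3\varepsilon/2$. Both bounds are uniform in $m$. ■

**Lemma 2.3.** *Let $0\in M\subseteq Z$ and*

$$D=(Z\cap K_1(0))-(M\cap K_1(0)).$$

*Then $D$ is convex and weakly compact, and $0\in\operatorname{int}(Z-M)$ iff $0\in\operatorname{int}D$.*

*Proof.* The first assertion is clear. We have $D\subseteq Z-M\subseteq\bigcup_n nD$. So if $0\in\operatorname{int}(Z-M)$, then $D$ is closed, convex and absorbing. By Baire's theorem it is a neighbourhood of $0$. ■

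## 3 Iterative methods with adapted Fejér-kernels

From now on we assume:

(A1) $b:H\to[0,\infty)$ is convex and bounded on bounded sets, and $Z=\{x:b(x)=0\}\ne\emptyset$.

Thus $b$ is Lipschitz on bounded sets and weakly lower semi-continuous. The functional

$$b_Q(x)=\max\{b(x),\rho(x,Q)\}$$

has the same properties, and its zero set is $Q\cap Z$.

**Definition 3.1.** A point-to-set mapping $t$ on $H$ with nonempty values is a *$Z$-Fejér-kernel* [17] iff

$$(v,y-z)\ge\|v\|^2\qquad\forall y\in H,\ v\in t(y),\ z\in Z.$$

We call it *adapted to $b$* iff, in addition, the following holds for every bounded set $U$ and every $\eta>0$:

(K1) There is $c>0$ such that $\|v\|\ge c$ whenever $y\in U$, $b(y)\ge\eta$ and $v\in t(y)$.

(K2) For each $\varepsilon>0$ there is $\delta>0$ such that $(v,y-w)\ge\|v\|^2-\varepsilon$ whenever $y,w\in U$, $b(y)\ge\eta$, $b(w)\le\delta$ and $v\in t(y)$.

**Examples 3.2.**

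1. *Subgradient kernel.* Let $t_b(y)=\{b(y)g/\|g\|^2:g\in\partial b(y)\}$ for $y\notin Z$, and $t_b(y)=\{0\}$ for $y\in Z$. For $y\notin Z$ and $v\in t_b(y)$ the subgradient inequality gives
$$(v,y-w)\ge\|v\|^2\bigl(1-b(w)/b(y)\bigr)\qquad\forall w\in H.\tag{3.1}$$
Hence $t_b$ is a $Z$-Fejér-kernel and $\|v\|\le\rho(y,Z)$. Now (3.1) implies (K2). Boundedness of $\partial b$ on bounded sets implies (K1).

2. *Remotest set control.* Let $b=\max_{i\le m}\rho(\cdot,M_i)$ with convex and closed $M_i$. If $M_i$ is a set remotest from $y$, then $y-P_{M_i}y\in t_b(y)$. So this kernel is adapted too.

3. *Firmly nonexpansive kernels.* Let $(t(y)-t(w),y-w)\ge\|t(y)-t(w)\|^2$ for all $y,w$, and let $t$ have a zero, say $t(0)=0$. Put
$$b(w)=\sup_{y\in H}\frac{\|t(y)\|^2-(t(y),y-w)}{1+\|y\|}.$$
Since $\|t(y)\|\le\|y\|$, the numerator is at most $\|t(w)\|(3\|y\|+\|w\|)$. Choosing $y=w$ for the lower bound, we get
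$$\frac{\|t(w)\|^2}{1+\|w\|}\le b(w)\le(3+\|w\|)\,\|t(w)\|.$$
So $b$ satisfies (A1) and $t$ is adapted to $b$. Along bounded sequences, $b\to0$ iff $t\to0$. Every averaged nonexpansive operator has the form $I-\lambda t$ with $t$ firmly nonexpansive and $0<\lambda<2$. This covers gradient steps, proximal steps, and cyclic or simultaneous projections.

We further assume:

(A2) $t$ is a $Z$-Fejér-kernel adapted to $b$.

(A3) $\emptyset\neq\Lambda_k\subseteq[0,2]$ and $\sum_k\underline\lambda_k=\infty$, where $\underline\lambda_k=\inf\{\min(\lambda,2-\lambda):\lambda\in\Lambda_k\}$.

Condition (A3) is the relaxation condition of [17, Theorem 7.2]. The domain $Q$ can enter the iteration in two ways.

**Method 3.3:** $x_0\in Q$, $\quad x_{k+1}=P_Q(x_k-\lambda_kv_k)$, $\quad v_k\in t(x_k)$, $\ \lambda_k\in\Lambda_k$.

**Method 3.4:** $x_0\in H$, $\quad x_{k+1}=x_k-\lambda_kv_k$, $\quad v_k\in t_{b_Q}(x_k)$, $\ \lambda_k\in\Lambda_k$.

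For $b=\rho(\cdot,A)$, $t=t_b$ and $\lambda_k=1$, Method 3.3 is the method of alternating projections $x_{k+1}=P_QP_Ax_k$. In the setting of Example 3.2.2, Method 3.4 contains remotest set control for the family $M_1,\dots,M_m,Q$.

**Lemma 3.5.** *Let $M=Q\cap Z\ne\emptyset$. Every sequence generated by either method is $M$-Fejér-monotone and satisfies $\liminf\|v_k\|=0$ and $\liminf b_Q(x_k)=0$.*

*Proof.* For all $w\in Q$ both methods satisfy

$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2-2\lambda_k(v_k,x_k-w)+\lambda_k^2\|v_k\|^2.\tag{3.2}$$

For $w=z\in M$ this gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\underline\lambda_k\|v_k\|^2.\tag{3.3}$$

The assertions follow from (A3) and (K1). In Method 3.3, note that $b_Q(x_k)=b(x_k)$. ■

The necessity proof uses just one property of the methods: until the residual becomes small, approximate solutions behave almost like exact ones.

**Definition 3.6.** Let $z\in Q\cap Z$ and $\delta:(0,\infty)\to(0,\infty)$. A sequence $(x_k)$ is *$\delta$-stable* (for $b$, $Q$, $z$) iff

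$$\|x_l-w\|^2\le\|x_k-w\|^2+\eta$$

whenever $\eta>0$, $k\le l$, $w\in Q\cap K_2(z)$, $b(w)\le\delta(\eta)$, and $b_Q(x_i)\ge\eta$ for all $i<l$.

**Lemma 3.7.** *For $z\in Z$ there is a function $\delta$, independent of $Q$, with the following property. For every $Q\ni z$, all sequences generated by either method from $x_0\in K_2(z)$ are $\delta$-stable.*

*Proof.* By (3.3) the iterates stay in $U=K_2(z)$. Fix $\eta>0$. There is $c>0$, independent of $Q$, such that $b_Q(x_i)\ge\eta$ implies $\|v_i\|\ge c$. For Method 3.3 this is (K1). For Method 3.4 it holds because $b_Q$ has a Lipschitz constant on $K_3(z)$ that does not depend on $Q$.

Choose $N$ with $c^2\sum_{i<N}\underline\lambda_i>4$. If $b_Q(x_i)\ge\eta$ for all $i<l$, then $l<N$ by (3.3).

Now choose $\delta(\eta)$ so small that

$$(v_i,x_i-w)\ge\|v_i\|^2-\eta/(4N)$$

whenever $b_Q(x_i)\ge\eta$, $w\in Q\cap U$ and $b(w)\le\delta(\eta)$. For Method 3.3 this is (K2). For Method 3.4 apply (3.1) to $b_Q$, using $b_Q(w)=b(w)$ and $\|v_i\|\le2$. By (3.2), each step with $i<l$ increases the squared distance to $w$ by at most $\eta/N$. ■

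## 4 Escaping sequences

**Definition 4.1.** Let $z\in M\subseteq Z$. A sequence $(y_j)$ is an *escaping sequence* for $(b,M)$ at $z$ iff

$$b(y_j)\to0,\qquad y_j\rightharpoonup z,\qquad p_z(y_j-z)\to0,\qquad \inf_j\|y_j-z\|>0.$$

We consider two conditions, neither of which involves a domain or a method:

(C1) $0\in\operatorname{int}(Z-M)$.

(C2) There is no escaping sequence for $(b,M)$ at any point of $M$.

**Lemma 4.2.** *Let $M=Q\cap Z$ satisfy* (C1) *or* (C2). *Then every $M$-Fejér-monotone sequence with $\liminf b_Q(x_k)=0$ converges strongly to a point of $M$.*

*Proof.* It suffices to treat a subsequence. So we may assume $b_Q(x_k)\to0$ and $x_k\rightharpoonup z$. Then $z\in M$, and after a translation $z=0$. Lemma 2.2 gives $p_0(x_k)\to0$. Under (C2) it follows that $x_k\to0$, since otherwise a subsequence would be escaping.

Assume (C1). The points $q_k=P_Qx_k$ are bounded, $\|q_k-x_k\|\to0$, and hence $p_0(q_k)\to0$. By Lemma 2.3 there is $s>0$ with $sq_k\in D$ for all $k$. Write $sq_k=\zeta_k-m_k$ with $\zeta_k\in Z\cap K_1(0)$ and $m_k\in M\cap K_1(0)$. The point

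$$m_k'=\frac{\zeta_k}{1+s}=\frac{m_k+sq_k}{1+s}$$

lies in $Z$ and in $Q$, hence in $M\cap K_1(0)$. Therefore

$$s\|q_k\|^2=\bigl(q_k,(1+s)m_k'-m_k\bigr)\le(2+s)\,p_0(q_k)\to0.\quad■$$

## 5 Domains which prevent strong convergence

**Theorem 5.1.** *Let* (A1) *and the following assumptions hold:*

(B1) $M\subseteq Z$ *and* $0\notin\operatorname{int}(Z-M)$,

(B2) *there is an escaping sequence for $(b,M)$ at $z\in M$.*

*Let $\delta:(0,\infty)\to(0,\infty)$ be arbitrary and $0<\varepsilon<1$. Then there are a convex and closed set $Q$ with $Q\cap Z=M$ and an open ball $W\subseteq K_2(z)$ with centre in $Q$ such that every $\delta$-stable sequence with $x_0\in W$ satisfies*

$$\rho(x_k,M)\ge(1-\varepsilon)\,\rho(x_0,M)>0\qquad\forall k.\tag{5.1}$$

*Proof.* We construct approximate solutions $w_n\in Q$ which move slowly and stay away from $M$. Then we show that the iterates have to follow them.

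**1. Normalization.** Moving the terms of the escaping sequence towards $z$ preserves its properties. So we may assume $\|y_j-z\|=2R$ with $0<R\le1$.

Apply the similarity $x\mapsto(x-z)/R$ to all data, keeping the values of $b$. A $\delta$-stable sequence becomes stable for the function $\eta\mapsto\delta(R^2\eta)$. As $\delta$ is arbitrary, we may assume $z=0$ and $R=1$.

Write $p=p_0$. We now have unit vectors $f_j\rightharpoonup0$ with

$$b(2f_j)\to0,\qquad p(f_j)\to0.\tag{5.2}$$

Let $\gamma\ge1$ be a Lipschitz constant of $b$ on $K_3(0)$.

**2. A direction for the lifting.** Let $D$ be as in Lemma 2.3 and put $\sigma(a)=\max_{d\in D}(a,d)\ge0$. By (B1) there are points outside $D$ tending to $0$. Separating them from $D$ yields unit vectors $a_i$ with $\sigma(a_i)\to0$. We may assume $a_i\rightharpoonup a$.

We use Gram–Schmidt selection. A weakly null sequence of unit vectors has terms with arbitrarily small projection onto any given finite-dimensional subspace. Removing this projection and normalizing changes such a term arbitrarily little. Changes tending to zero preserve (5.2) and the relation $\sigma(a_i)\to0$.

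- If $a\ne0$, then $\sigma(a)=0$ by weak lower semi-continuity. Put $e=a/\|a\|$ and $L=\mathbb Re$. By selection, make $(f_j)$ orthonormal and orthogonal to $e$.
- If $a=0$, select alternately from both sequences. This makes $a_1,f_1,a_2,f_2,\dots$ orthonormal, with $\sigma(a_i)\le4^{-i}$. Let $L$ be the closed span of the $a_i$, and put $e=\sum_{i\ge1}2^{-i}a_i$.

In both cases $(f_j)$ is orthonormal, $f_j\perp L$, $e\in L$, $\|e\|\le1$, and

$$\forall h>0\ \ \exists a'\in L:\quad \sigma(a')<h\,(a',e).\tag{5.3}$$

**3. Small residuals force small heights.** For $\tau>0$ and $r\ge1$ there is $\omega(\tau,r)>0$ with the following property. If $x=m+se+q$ with $m\in M$, $s\ge0$, $q\perp L$ and $\|x\|,\|m\|\le r$, then

$$b(x)\le\omega(\tau,r)\ \Longrightarrow\ s<\tau.\tag{5.4}$$

Otherwise there are such points with $b(x^{(i)})\to0$ and $s^{(i)}\ge\tau$. Along a subsequence, $x^{(i)}\rightharpoonup x\in Z$ and $m^{(i)}\rightharpoonup m\in M$. Then $(x-m)/r\in D$. Take $a'$ from (5.3) with $h=\tau/r$. Since $(a',e)>0$, we get the contradiction

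$$r\sigma(a')\ge(a',x-m)=\lim_i s^{(i)}(a',e)\ge\tau(a',e)>r\sigma(a').$$

**4. Choice of the parameters.** Put $\alpha=\varepsilon/5$. Choose positive integers $N_0,N_1,\dots$ with $\frac{9\pi^2}{4}\sum_j1/N_j\le\alpha^2$. Put $n_0=0$ and $n_{j+1}=n_j+N_j$, and let

$$\vartheta_n=\frac{\pi}{2N_j}\qquad\text{for } n_j\le n<n_{j+1}.$$

Then $9\sum_n\vartheta_n^2\le\alpha^2$. In particular $\vartheta_n<1$.

Next choose positive nonincreasing sequences $(\eta_n)$ and $(h_n)$, in the order $\eta_0,h_0,\eta_1,h_1,\dots$, such that

$$\eta_n\le\vartheta_n^2,\qquad(1+\gamma)\eta_n\le\omega(h_{n-1}\vartheta_n^2,5)\quad(n\ge1),\tag{5.5}$$

$$h_n\le\vartheta_n^2/4,\qquad\gamma h_n\le\delta(\eta_n)/2.\tag{5.6}$$

Finally, by (5.2), choose a subsequence $(g_j)_{j\ge0}$ of $(f_j)$ with

$$b(2g_j)\le\delta(\eta_n)/4,\qquad p(g_j)\le\vartheta_n^2/10\qquad\text{for all } n<n_{j+1}.\tag{5.7}$$

**5. The domain.** For $n=n_j+i$ with $0\le i<N_j$, put

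$$u_n=\cos(i\vartheta_n)\,g_j+\sin(i\vartheta_n)\,g_{j+1},\qquad w_n=u_n+h_ne.$$

Let $Q$ be the closure of $Q_0=\operatorname{conv}(M\cup\{w_n:n\ge0\})$.

The unit vectors $u_n$ run along quarter circles. We have $\|u_n-u_{n+1}\|\le\vartheta_n$ and

$$(u_n,u_n-u_{n+1})\le\vartheta_n^2/2,\qquad (u_i,u_n-u_{n+1})\le0\quad\text{for } i>n.\tag{5.8}$$

To see the last inequality, let $u_n$ lie at the angle $\varphi$ on the $j$-th arc, and let $u_i$ lie at the angle $\psi$ on its own arc. There are three cases.

- On the same arc the scalar product is $\cos(\psi-\varphi)-\cos(\psi-\varphi-\vartheta_n)\le0$.
- On the next arc it is $\cos\psi\,(\sin\varphi-\sin(\varphi+\vartheta_n))\le0$.
- On later arcs it is $0$.

Since $u_n\in\operatorname{conv}\{0,2g_j,2g_{j+1}\}$, the choices (5.6) and (5.7) give

$$b(w_n)\le b(2g_j)+b(2g_{j+1})+\gamma h_n\le\delta(\eta_n).\tag{5.9}$$

They also give $p(w_n)\le\vartheta_n^2/2$ and $\|w_n\|\ge1$. By (2.1), for every $m\in M$,

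$$\|w_n-m\|^2\ge1+\|m\|^2-\vartheta_n^2\max(1,\|m\|)\ge1-\vartheta_n^2.$$

Hence

$$\rho(w_n,M)\ge1-\alpha,\qquad\|w_n\|\le1+\alpha.\tag{5.10}$$

**6. The solution set is $M$.** Because $0\in M$, every point of $Q_0$ can be written as a finite sum

$$m+\sum_i\mu_iw_i,\qquad m\in M,\quad\mu_i\ge0,\quad\sum_i\mu_i\le1.\tag{5.11}$$

This has the form considered in step 3, with $s=\sum_i\mu_ih_i$.

Let $x\in Q\cap Z$ and approximate $x$ by points (5.11). Their residuals tend to $0$ and their components $m$ are bounded. By (5.4) the heights $s$ tend to $0$. So each single coefficient $\mu_i$ tends to $0$. Since $w_n\rightharpoonup0$, the sums $\sum_i\mu_iw_i$ tend weakly to $0$. Thus $x$ is a weak limit of points of $M$. This proves $Q\cap Z=M$.

**7. Passing from $w_n$ to $w_{n+1}$.** We claim that

$$\|x\|\le2,\ \ b_Q(x)<\eta_n\quad\Longrightarrow\quad\|x-w_{n+1}\|^2\le\|x-w_n\|^2+8\vartheta_n^2.\tag{5.12}$$

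Choose $x'\in Q_0$ of the form (5.11) with $\|x-x'\|<\eta_n$. Then $\|x'\|\le3$, $\|m\|\le5$ and $b(x')\le(1+\gamma)\eta_n$. For $n\ge1$, (5.4) and (5.5) give

$$h_{n-1}\sum_{i<n}\mu_i\le s<h_{n-1}\vartheta_n^2 .$$

So $\sum_{i<n}\mu_i\le\vartheta_n^2$, which is trivially true for $n=0$.

Put $d=u_n-u_{n+1}$. Then $d\perp e$ and $\|d\|\le1$, and (5.7) gives $p(d)\le\vartheta_n^2/5$. Using (2.1) and (5.8), we obtain

$$\begin{aligned}(x,d)&=(x-x',d)+(m,d)+\sum_{i<n}\mu_i(u_i,d)+\sum_{i\ge n}\mu_i(u_i,d)\\&\le\vartheta_n^2+\vartheta_n^2+\vartheta_n^2+\tfrac12\vartheta_n^2.\end{aligned}$$

As $\|w_{n+1}\|\le\|w_n\|$, it follows that

$$\|x-w_{n+1}\|^2-\|x-w_n\|^2\le2(x,w_n-w_{n+1})\le2(x,d)+4h_n\le8\vartheta_n^2.$$

**8. The iterates follow the points $w_n$.** Let $W$ be the open ball of radius $\alpha$ around $w_0$. Let $(x_k)$ be $\delta$-stable with $x_0\in W$.

Put $k_{-1}=0$. For $n\ge0$ let $k_n\le\infty$ be the first index $k$ with $b_Q(x_k)<\eta_n$. These numbers are nondecreasing. We show by induction on $n$ that

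$$\|x_k-w_n\|^2\le\alpha^2+9\sum_{i<n}\vartheta_i^2+\vartheta_n^2\qquad\text{for all finite } k \text{ with } k_{n-1}\le k\le k_n.\tag{5.13}$$

For $n=0$ this follows from stability, (5.9) and $\eta_0\le\vartheta_0^2$.

Suppose that (5.13) holds for $n$ and that $k_n<\infty$. Its right-hand side is at most $2\alpha^2$, so $\|x_{k_n}\|\le1+3\alpha\le2$. By (5.12),

$$\|x_{k_n}-w_{n+1}\|^2\le\alpha^2+9\sum_{i\le n}\vartheta_i^2.$$

Up to the index $k_{n+1}$, stability and (5.9) allow a further increase of at most $\eta_{n+1}\le\vartheta_{n+1}^2$. This completes the induction.

By (5.10), every iterate covered by (5.13) satisfies $\rho(x_k,M)\ge1-3\alpha>0$. If $(k_n)$ were bounded, it would eventually equal some finite $k$. Then $b_Q(x_k)=0$, so $x_k\in M$, which is impossible. Hence (5.13) covers all iterates.

Finally $\rho(x_0,M)\le\|x_0\|\le1+2\alpha$ and $(1-3\alpha)/(1+2\alpha)\ge1-\varepsilon$. This proves (5.1). ■

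## 6 The criterion and Fejér-zero-normality

**Theorem 6.1.** *Let* (A1)–(A3) *hold, and let $M\subseteq Z$ be nonempty, convex and closed.*

1) *Suppose that* (C1) *or* (C2) *holds. Then, for every convex and closed $Q$ with $Q\cap Z=M$, all sequences generated by Methods* 3.3 *and* 3.4 *converge strongly to a point of $M$.*

2) *Suppose that both conditions fail, and let $0<\varepsilon<1$. Then there are a convex and closed $Q$ with $Q\cap Z=M$ and an open ball $W$ with centre in $Q$ such that all sequences generated by either method from $x_0\in W$ satisfy* (5.1). *None of them converges strongly.*

*Proof.* Assertion 1) follows from Lemmas 3.5 and 4.2. For 2), apply Theorem 5.1 with the function $\delta$ from Lemma 3.7. A strong limit would lie in $M$ by Lemma 3.5, contrary to (5.1). ■

**Remarks 6.2.**

1. In 2), one domain serves for both methods and for all choices of $v_k$ and $\lambda_k\in\Lambda_k$, including adaptive ones.

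2. The theorem concerns the whole class of domains with solution set $M$. It does not decide the behaviour on one particular domain when (C1) and (C2) both fail.

3. Theorem 5.1 also applies to penalties. Let $b$ have a $\beta$-Lipschitz gradient, let $\kappa>0$, and put $F=b+\frac\kappa2\rho(\cdot,Q)^2$. Then $\|\nabla F\|^2\le2(\beta+\kappa)F$. For $w\in Q$ and $0\le\tau\le1/(2\beta+2\kappa)$ we obtain
$$\|x-\tau\nabla F(x)-w\|^2\le\|x-w\|^2-\tau\bigl(F(x)-2b(w)\bigr).$$
So gradient descent for $F$ with such steps is $\delta$-stable for $\delta(\eta)=\frac12\min(\eta,\kappa\eta^2/2)$. If (C1) and (C2) fail, it therefore satisfies (5.1) for suitable $Q$ and $x_0$, however small $\kappa$ is.

Now let $M=Z$, so that the constraint $x\in Q$ is redundant.

**Definition 6.3.** The functional $b$ is *Fejér-zero-normal* iff every $Z$-Fejér-monotone sequence with $\liminf b(x_k)=0$ converges strongly to a point of $Z$. The kernel $t$ is *Fejér-zero-normal* iff the same is true whenever $\liminf\|v_k\|=0$ for some $v_k\in t(x_k)$.

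Under (A1) and (A2) this agrees with [17, Remark 5.2.2], because $\rho(x_k,Z)$ is nonincreasing and tends to $0$ exactly when $(x_k)$ converges strongly to a point of $Z$.

**Corollary 6.4.** *Under* (A1)–(A3) *the following conditions are equivalent:*

a) *$b$ is Fejér-zero-normal.*

b) *$t$ is Fejér-zero-normal.*

c) *There is no escaping sequence for $(b,Z)$.*

d) *For every convex and closed $Q\supseteq Z$, all sequences generated by Method* 3.3 *converge strongly.*

e) *The same is true for Method* 3.4.

*Proof.* Lemma 4.2 with $Q=H$ shows that c) implies a). By (K1), a) implies b). By Lemma 3.5, b) implies d) and a) implies e).

Suppose that there is an escaping sequence, say at $0$. Then (C1) fails for $M=Z$. Otherwise Lemma 2.3 would give $r>0$ with $r\|v\|\le2p_0(v)$ for all $v$, which excludes such a sequence. By Theorem 6.1, both d) and e) fail. ■

The implication from b) to d) is Schott's theorem for $T=P_Q$. We next compare the criterion with *bounded regularity*, which means that $b(y_j)\to0$ implies $\rho(y_j,Z)\to0$ for all bounded sequences. This property clearly implies a).

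**Examples 6.5.**

1. *If $Z$ is boundedly compact or affine, then* a) *is equivalent to bounded regularity.* Let $(y_j)$ be bounded with $b(y_j)\to0$ and $\inf\rho(y_j,Z)>0$. In the boundedly compact case, every weakly convergent subsequence is escaping, since weak convergence is uniform on compact sets. In the affine case we may assume that $Z$ is a subspace. Put $y_j'=\frac12(y_j-P_Zy_j)$. Then $b(y_j')\le b(y_j)/2$ and $y_j'\perp Z$. All weak accumulation values lie in $Z\cap Z^\perp=\{0\}$. So $(y_j')$ is escaping.

2. *In general bounded regularity is not necessary.* In $\ell^2\times\ell^2\times\ell^2$ consider the cone and the subspace
$$M_1=\{(\xi,\eta,0):|\eta_i|\le\xi_i\ \forall i\},\qquad M_2=\{(\xi,\eta,\zeta):\zeta_i=\eta_i/i\ \forall i\}.$$
Let $b=\max_{i=1,2}\rho(\cdot,M_i)$, so that $Z=\{(\xi,0,0):\xi\ge0\}$. With the unit vectors $e_i$, the points $(e_i,e_i,0)$ have residual at most $1/i$ and distance $1$ from $Z$. So bounded regularity fails.

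   Suppose that there is an escaping sequence at $z=(\xi,0,0)$. After projection onto $M_1$ it has the form $(\xi^j,\eta^j,0)$. The seminorm $p_z$ dominates the norms of the positive and negative parts of the first component. Hence $\xi^j\to\xi$ strongly. Now $|\eta^j_i|\le\xi^j_i$ and $\eta^j\rightharpoonup0$ force $\eta^j\to0$, a contradiction. Thus a)–e) hold.

3. *Linear equations.* Let $G$ be a linear operator between Hilbert spaces with $\|G\|\le1$, and let $Gx=f$ be solvable. For the firmly nonexpansive kernel $t(x)=G^*(Gx-f)$, Method 3.3 is the projected Landweber method (see [7]). Here $Z$ is affine, and bounded regularity means that $G$ has closed range. Consequently, *the method converges strongly for all convex and closed $Q$ containing the solutions iff $G$ has closed range.* For every injective compact $G$ on an infinite-dimensional space, there is a convex constraint satisfied by the true solution under which (5.1) occurs.

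4. *Image recovery with amplitude bounds.* Let $H=L^2((0,1)^2)$ and $C=\{x:0\le x\le1\}$. Let $G$ be compact and injective, let $z\in C$, and put $b(x)=\max\{\|Gx-Gz\|,\rho(x,C)\}$. Then $Z=\{z\}$, and a)–e) hold iff $z$ takes only the values $0$ and $1$ almost everywhere.

   Indeed, if $z$ is binary and $C\ni y_j\rightharpoonup z$, then $\|y_j\|^2\le\int y_j\to\int z=\|z\|^2$. So $y_j\to z$. Otherwise $E=\{\tau\le z\le1-\tau\}$ has positive measure for some $\tau>0$. With Rademacher functions $r_j$, the sequence $z+\tau1_Er_j$ is escaping.

## 7 Sets which force strong convergence

We first keep $Z$ fixed and admit every domain that meets it.

**Corollary 7.1.** *Under* (A1)–(A3) *the following conditions are equivalent:*

a) *For every convex and closed $Q$ with $Q\cap Z\ne\emptyset$, all sequences generated by Method* 3.3 *converge strongly.*

b) *If $b(y_j)\to0$ and $(y_j)$ converges weakly to a boundary point of $Z$, then $(y_j)$ converges strongly.*

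*In particular, alternating projections between $A$ and every convex and closed set meeting $A$ converge strongly from all starting points iff every sequence in $A$ that converges weakly to a boundary point of $A$ converges strongly.*

*Proof.* Assume b) and put $M=Q\cap Z$. If $M$ meets $\operatorname{int}Z$, then (C1) holds. Otherwise $M$ consists of boundary points of $Z$, and (C2) holds.

If b) fails at the boundary point $z$, take $M=\{z\}$. Then $p_z=0$, and both (C1) and (C2) fail. In either case Theorem 6.1 applies. For the last assertion take $b=\rho(\cdot,A)$. ■

For a set $A$ without interior points, the condition says that $A$ is boundedly compact. For the unit ball of an equivalent norm, it is the Kadec–Klee property. It contains the cases of finite dimension and of uniform convexity treated in [9].

Finally we prescribe the solution set alone.

**Corollary 7.2.** *For a nonempty, convex and closed set $M$ the following conditions are equivalent:*

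a) *The linear span $V$ of $M-M$ (without closure) has finite codimension in $H$.*

b) *Every weakly convergent $M$-Fejér-monotone sequence converges strongly.*

c) *For all convex and closed $A$, $Q$ with $A\cap Q=M$ and all $x_0$, the sequence $x_{k+1}=P_QP_Ax_k$ converges strongly.*

*If $V=H$, then every $M$-Fejér-monotone sequence converges strongly.*

*Proof.* We may assume $0\in M$. Put $p=p_0$ and $E=(M\cap K_1(0))-(M\cap K_1(0))$. Then $V=\bigcup_nnE$ and

$$p(v)\le\max_{d\in E}(v,d)\le2p(v).$$

Assume a), so that $H=V+F$ with $\dim F<\infty$. The set $E+(F\cap K_1(0))$ is weakly compact, convex and absorbing. Hence it contains a ball $K_r(0)$ with $r>0$. This gives

$$r\|v\|\le2p(v)+\|P_Fv\|\qquad\forall v\in H.$$

Now b) follows from Lemma 2.2.

Assume b). By Lemma 3.5, the sequence in c) has a subsequence converging weakly to a point of $M$. This subsequence converges strongly, and so does the whole sequence.

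Suppose that a) fails. For every finite-dimensional subspace $F$ and every $\tau>0$ there is a unit vector $v\perp F$ with $p(v)\le\tau$. Otherwise the weakly compact convex set $P_{F^\perp}E$ would contain a ball of $F^\perp$ around $0$, and then $H=V+F$. So there is an orthonormal sequence $(v_j)$ with $p(v_j)\to0$. Put

$$A=\overline{\operatorname{conv}}\,\bigl(M\cup\{v_{2j}:j\ge0\}\bigr),\qquad b=\rho(\cdot,A).$$

Then $(v_{2j})$ is an escaping sequence for $(b,M)$ at $0$.

Each point of $A\cap K_1(0)$ is a limit of points $m+\sum_j\mu_jv_{2j}$ with $m\in M$ and $\|m\|\le3$. For the set $D$ of Lemma 2.3 with $Z=A$, it follows that

$$\max_{d\in D}(v_{2j+1},d)\le4p(v_{2j+1})\to0.$$

So (C1) fails as well, and Theorem 6.1 shows that c) fails.

For the last assertion, let $(x_k)$ be $M$-Fejér-monotone. The limits of $\|x_k-m\|^2$ exist, so $(x_k,m-m')$ converges for all $m,m'\in M$. If $V=H$, the bounded sequence $(x_k)$ therefore converges weakly, and b) applies. ■

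**Remark 7.3.** The nonnegative part of the unit ball of $L^2(0,1)$ satisfies $V=H$, although its interior and its relative interior are empty. So it forces strong convergence, which does not follow from the interior point theorems [16], [15]. On the other hand, $M=\{x\in L^2(0,1):0\le x\le1\}$ has $V=L^\infty(0,1)$, which is dense but of infinite codimension. This set is therefore the intersection of two convex and closed sets for which alternating projections fail to converge strongly from some starting point.
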